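\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\limp}{\supset}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\Acc}{\mathit{Acc}}
\newcommand{\EXP}{\textsc{exptime}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\nm}[1]{\mathit{#1}}
\newcommand{\code}[1]{\langle #1\rangle}

\title{Fully Observable Solution Concepts with\\ Four Quantifier Blocks Reduce to Synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synthesis under an environment assumption can be solved by synthesizing for the implication from the assumption to the goal. We study which other problems have such a reduction. A solution concept is a fixed first-order sentence about the pure strategies of players who observe all past moves, with the goals left as parameters. We prove that every concept with at most four quantifier blocks is equivalent, for all Borel goals, to ordinary two-player synthesis of one fixed Boolean combination of the goals and of auxiliary LTL formulas. Four is optimal: some five-block concept about one agent and its environment has no such reduction. We also show that every fixed concept with at most five blocks is in 2\EXP{} for LTL goals, three exponentials below the bound given by the usual automata construction. This covers rational synthesis under environment assumptions for any fixed number of agents. For goals given by deterministic parity automata, the hardest fixed concepts with $k\geq5$ blocks are $(k-4)$-\EXP-complete.
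\end{abstract}

\section{Introduction}

An agent that plans relies on assumptions about its environment. \citet{ADMR18} propose to read an assumption $\omega$ as the set of environment strategies that enforce $\omega$. An agent with goal $\gamma$ then faces a problem with three alternating quantifiers over strategies:
\[
\exists x\,\forall y\,\big((\forall x'.\ \omega(y,x'))\limp\gamma(y,x)\big).
\]
Here $x,x'$ are agent strategies, $y$ is an environment strategy, and $\gamma(y,x)$ says that the resulting trace satisfies $\gamma$. Their central theorem is that this sentence holds exactly when $\omega\limp\gamma$ is realizable. The reduction never looks inside $\omega$ or $\gamma$. It works for all Borel properties, and it lets any synthesis algorithm handle assumptions. One would like to know how general this is:
\begin{quote}
\emph{Which problems about strategies reduce to ordinary synthesis, whatever the goals are?}
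\end{quote}

The question matters because quantifiers accumulate quickly. Aminof et al.\ close by proposing rational synthesis in which each agent has its own environment assumption. Written out, this problem has four quantifier blocks in its cooperative form and five in its non-cooperative form. The general tool for such sentences is Strategy Logic \citep{CHP10,MMPV14}. Its automata construction pays an exponential for each block, and so gives nothing better than 5\EXP{} for five blocks and LTL goals. Better bounds have mostly been found one problem at a time. So we also ask:
\begin{quote}
\emph{Once the problem is fixed and only the goals vary, what does a quantifier block cost?}
\end{quote}

We study both questions for pure strategies and full observability. A \emph{solution concept} is a first-order sentence over strategies whose atoms say that a profile satisfies a goal. The sentence, and hence the number of players and goals, is fixed. A \emph{template} is a fixed Boolean combination of the goals and of auxiliary $\omega$-regular properties that is realizable exactly when the concept holds. We prove the following.
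\begin{enumerate}
\item Every concept with at most four blocks has a template, valid for all Borel goals (Theorem~\ref{thm:four}). Its quantifier-free part may be arbitrary.
\item Some concept with five blocks has no template, already for one agent and its environment (Theorem~\ref{thm:five}). No complexity-theoretic hypothesis is needed.
\item For LTL goals, every concept with at most five blocks is in 2\EXP{} (Theorem~\ref{thm:upper}). Both forms of rational synthesis under assumptions are therefore 2\EXP-complete for any fixed number of agents.
\item For goals given by deterministic parity automata, every concept with $k\geq5$ blocks is in $(k-4)$-\EXP, and some are complete for this class (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The lower bound holds for LTL goals as well.
\end{enumerate}

The positive results come from tree automata that do not contain the goals. They consult only which goals each branch satisfies, and we show that four blocks can be eliminated within this model. For the negative results we show that a fixed sentence can use a parity condition with many colors to compare many pairs of distant bits. The comparison takes exactly four additional blocks, which is why the bounds meet.

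\section{Strategies and Linear-time specifications}

Let $\Var$ be a finite set of atoms, partitioned among players $1,\dots,n$. The elements of $D=2^{\Var}$ are \emph{letters}, those of $D^*$ are \emph{histories}, and those of $D^\omega$ are \emph{traces}. In each phase the players set their atoms in a fixed order of turns. Several players may share a turn, and then they move simultaneously. All earlier moves are visible.

A \emph{choice} of a player is a function from the moves made in earlier turns of a phase to its own move. A letter \emph{agrees} with a choice if it respects this function. We use two facts. A tuple of choices, one for each player, agrees with exactly one letter. Every letter agrees with some choice of each player.

A \emph{strategy} maps histories to choices. A history or trace \emph{complies} with a strategy if each of its letters agrees with the choice made after the preceding letters. A profile of strategies has exactly one complying trace, its \emph{outcome}. A player \emph{realizes} a set of traces if it has a strategy all of whose complying traces are in the set.

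The \emph{agent--environment setting} has two players, with the environment moving first.\footnote{In \citet{ADMR18} a strategy is not given its own past moves. It can recompute them, so the difference is immaterial here.} By the determinacy theorem of \citet{Mar75}, in every two-player turn-based game with a Borel winning condition one of the players has a winning strategy.

\paragraph{LTL and parity automata.}
We write $\Inf(\rho)$ for the set of elements that occur infinitely often in a sequence $\rho$. A deterministic parity word automaton (DPW) accepts when the largest color seen infinitely often is even. Its transition table is given explicitly. Put $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$. We use the following standard results; see \citet{GTW02} for background.
\begin{itemize}
\item Every $\omega$-regular language has a DPW. An LTL formula of size $s$ has one with $2^{2^{O(s)}}$ states and $2^{O(s)}$ colors \citep{Pit07}. LTL synthesis is 2\EXP-complete \citep{PR89,Ros92}.
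\item A parity game of size $s$ with $p$ colors can be solved in time $s^{O(p)}$, and also in time $s^{O(\log s)}$ \citep{CJKLS17}.
\item A nondeterministic parity automaton on $D$-branching trees, with at most $s$ states and colors, has a complement with $2^{s^{O(1)}}$ states and $s^{O(1)}$ colors \citep{MS95}. These bounds do not depend on $D$. The construction takes time polynomial in $2^{|D|s^{O(1)}}$ and in the number of input labels.
\end{itemize}

\paragraph{Records.}
We recall the latest appearance record \citep{GH82}. Suppose that at each step some events from a finite set occur. The \emph{record} is a list of all the events. At each step the events that occur move to the front, keeping their relative order. The \emph{hit} of the step is the largest position that one of them had before the move. Records have two elementary properties.
\begin{itemize}
\item[(R1)] In a step with hit at most $i$, only events among the first $i$ entries occur, and the set of the first $i$ entries is unchanged.
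\item[(R2)] If exactly $i$ events occur infinitely often, then they are eventually the first $i$ entries, and the limit superior of the hits is $i$.
\end{itemize}

\begin{lemma}\label{lem:mixed}
Fix a finite set $Q$. Consider a condition on sequences $(q_0,e_0)(q_1,e_1)\cdots$ over $Q\times\{0,\dots,p\}$ that is given by a list of allowed pairs $(\Inf(q_0q_1\cdots),\limsup e_t)$. One can build in polynomial time a DPW for it with $p^{O(1)}$ states and $O(p)$ colors.
\end{lemma}
\begin{proof}
Take as events the elements of $Q$ and the statements ``$e_t\geq i$'', the latter initially listed by increasing $i$. The statements never change their relative order, so at most $(|Q|+p+1)^{|Q|}$ records are reachable. The DPW stores the record and the hit $i$. Its color is $2i$ if the first $i$ entries describe an allowed pair, and $2i+1$ otherwise. It is correct by (R2).
\end{proof}

\section{Solution Concepts and Templates}

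In this section we separate a problem about strategies from the goals to which it is applied.

\begin{definition}[Solution Concepts]
Fix players $1,\dots,n$, their order of turns, and goal symbols $g_1,\dots,g_m$. \emph{Formulas} are built by Boolean connectives and quantifiers from atomic formulas $g_j(x_1,\dots,x_n)$, where $x_i$ is a variable ranging over the strategies of player $i$. Given sets of traces $\gamma_1,\dots,\gamma_m$, called \emph{goals}, this atomic formula holds if the outcome of $(x_1,\dots,x_n)$ is in $\gamma_j$. A \emph{solution concept} is a formula without free variables.
\end{definition}

A formula \emph{has $k$ blocks} if it has a prenex form with $k$ alternating blocks of quantifiers. It is $\Sigma_k$ if the first block is existential, and $\Pi_k$ if it is universal. Blocks may be empty. Assumptions are simply goals that a formula uses in a particular way, and in examples we write the goals in place of their symbols.

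\begin{example}\label{ex}
\begin{enumerate}
\item Let an environment $y$ play with agents $\bar x=(x_0,\dots,x_r)$, where agent $i$ has assumption $\omega_i$ and goal $\gamma_i$. The $\Pi_2$ formula
\[
\nm{Sat}_i(\bar x)\doteq\forall y\,\big((\forall\bar x'.\ \omega_i(y,\bar x'))\limp\gamma_i(y,\bar x)\big)
\]
says that $\bar x$ achieves $\gamma_i$ under the assumption $\omega_i$. With a single agent, $\exists x_0\,\nm{Sat}_0(x_0)$ is synthesis under assumptions.

\item Agents $1,\dots,r$ are in equilibrium if none of them, judging by its own assumption, gains by deviating. This is the $\Pi_3$ formula
\[
\nm{Eq}(\bar x)\doteq\bigwedge_{i\geq1}\forall x_i'\,\big(\nm{Sat}_i(\bar x[i\mapsto x_i'])\limp\nm{Sat}_i(\bar x)\big).
\]
Following \citet{FKL10} and \citet{KPV16}, we define \emph{rational synthesis under assumptions} in two forms. The cooperative form is the $\Sigma_4$ concept $\exists\bar x\,(\nm{Eq}\wedge\nm{Sat}_0)$. The non-cooperative form is the $\Sigma_5$ concept $\exists x_0\forall x_1\cdots\forall x_r\,(\nm{Eq}\limp\nm{Sat}_0)$.

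\item Let $x'\geq x$ say that, among the environment strategies enforcing $\omega$, the strategy $x'$ achieves $\gamma$ against all those against which $x$ does. This is $\Pi_2$. A strategy $x$ is best-effort \citep{ADR21} if $\forall x'\,(x'\geq x\limp x\geq x')$. So it is a $\Sigma_4$ concept that a single strategy is best-effort for each of a fixed number of unrelated pairs $(\omega,\gamma)$.
\end{enumerate}
\end{example}

\begin{definition}[Templates]
Fix a concept $\Phi$ and the atoms of its players. A \emph{template} for $\Phi$ consists of
\begin{itemize}
\item a finite set $\Var'\supseteq\Var$ of atoms, divided in any way between a \emph{controller} and an \emph{adversary}, who take turns in a specified order, and
\item a Boolean combination $\mathcal T$ of the goal symbols and of $\omega$-regular properties over $\Var'$,
\end{itemize}
such that, for all Borel goals $\gamma_1,\dots,\gamma_m$ over $\Var$, the concept $\Phi$ holds iff the controller realizes $\mathcal T(\gamma_1,\dots,\gamma_m)$.
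\end{definition}

In these terms, \citet{ADMR18} show that $\omega\limp\gamma$ is a template for synthesis under assumptions. Their template needs no new atoms. Ours use new atoms to let the controller supply a certificate along with its moves.

\section{Solving Concepts with Four Blocks}

In this section we construct the templates. The \emph{verdict} of a trace $\pi$ is $c(\pi)=\{j:\pi\in\gamma_j\}$. Let $C=2^{\{1,\dots,m\}}$ be the set of possible verdicts.

\begin{definition}[Goal Automata]
A \emph{goal automaton} over a finite set $\Lambda$ of labels is a tuple $\A=(Q,I,\delta,(\Acc_c)_{c\in C})$ with $Q$ finite, $I\subseteq Q$, $\delta(q,a)\subseteq Q^D$ for $q\in Q$ and $a\in\Lambda$, and $\Acc_c\subseteq2^Q$. A \emph{run} on $\ell:D^*\to\Lambda$ is a map $r:D^*\to Q$ with $r(\epsilon)\in I$ and $(r(hd))_{d\in D}\in\delta(r(h),\ell(h))$ for all $h$. Given the goals, the run is \emph{accepting} if, for every trace $\pi$, the set of states seen infinitely often along $\pi$ is in $\Acc_{c(\pi)}$.

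The automaton is \emph{very weak} if its transition graph has no cycles other than self-loops. It is \emph{monotone} if every $\Acc_c$ is closed under supersets.
\end{definition}

An assignment of strategies to the free variables of a formula is a labeling $\ell$ of histories by tuples of choices. A goal automaton \emph{defines} the formula if, for all Borel goals, it accepts exactly the satisfying assignments. An existential block corresponds to guessing part of the label. This leaves the states and the acceptance condition unchanged, and preserves being very weak or monotone. We write a $\Sigma_4$ formula as
\[
\exists\bar x_1\ \neg\,\exists\bar x_2\ \neg\,\exists\bar x_3\ \forall\bar y\ \psi
\]
with $\psi$ quantifier-free. Three steps remain: the innermost block, and the two negations.

\subsection*{The innermost block}

\begin{lemma}\label{lem:inner}
If $\psi$ is quantifier-free, then a very weak goal automaton defines $\forall\bar y\,\psi$.
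\end{lemma}
\begin{proof}
Let $\nm{Pr}$ be the set of tuples of variables occurring in the atomic formulas of $\psi$. Once all variables have values, each $\alpha\in\nm{Pr}$ has an outcome $\pi_\alpha$. The truth of $\psi$ depends only on the function $\alpha\mapsto c(\pi_\alpha)$. Let $\nm{Bad}$ be the set of functions $\nm{Pr}\to C$ that make $\psi$ false. A \emph{bundle} is a function from a non-empty subset of $\nm{Pr}$ to $C$.

The states are the pairs $(U,N)$ where $U\subseteq\nm{Pr}$ and $N$ is a set of bundles with domains contained in $U$. A state is initial if $U=\nm{Pr}$ and $\nm{Bad}\subseteq N$. On label $a$, the transition from $(U,N)$ to $(U_d,N_d)_{d\in D}$ is allowed if the following hold.
\begin{itemize}
\item[(i)] $U_d$ consists of those $\alpha\in U$ such that $d$ agrees with the choices that $a$ gives to the free variables in $\alpha$.
\item[(ii)] Let $f\in N$ and let $b$ be any tuple of choices for $\bar y$. Let $f_d$ be the restriction of $f$ to the tuples that produce the letter $d$ under $a$ and $b$. Then $f_d\in N_d$ for some $d$ with $f_d$ non-empty.
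\end{itemize}
The family $\Acc_c$ consists of the singletons $\{(U,N)\}$ such that no bundle in $N$ has the constant value $c$.

Always $U_d\subseteq U$. If $U_d=U$, then (ii), applied to choices $b$ that agree with $d$, gives $N\subseteq N_d$. Hence the automaton is very weak.

Suppose that there is an accepting run but some value of $\bar y$ makes $\psi$ false. The bundle $\alpha\mapsto c(\pi_\alpha)$ is then in $N$ at the root. Apply (ii) repeatedly to the choices made by $\bar y$. This gives a trace $\pi$ and, at each prefix $h$ of $\pi$, a bundle in $N$ all of whose tuples have outcomes extending $h$. Each bundle is a restriction of the previous one, so from some point on they all equal one bundle $f$. Every $\alpha$ in the domain of $f$ has $\pi_\alpha=\pi$. Thus $f$ has the constant value $c(\pi)$, contradicting acceptance.

Conversely, suppose that $\forall\bar y\,\psi$ holds. Let $U(h)$ be the set of $\alpha$ such that $h$ complies with the strategies of all free variables in $\alpha$. Call a bundle $f$ \emph{feasible at $h$} if there is a value of $\bar y$ under which, for all $\alpha$ in its domain, $\pi_\alpha$ extends $h$ and has verdict $f(\alpha)$. Let $N(h)$ consist of the bundles with domain in $U(h)$ that are not feasible at $h$. We show that $h\mapsto(U(h),N(h))$ is an accepting run.

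The initial condition and (i) are clear. If (ii) fails for $f$ and $b$, then every non-empty $f_d$ is feasible at $hd$, say by $\bar y^d$. Let $\bar y$ comply with $h$, choose $b$ at $h$, and behave as $\bar y^d$ from $hd$ on. This shows that $f$ is feasible at $h$, a contradiction.

Finally, let $(U,N)$ be the eventual state along a trace $\pi$. If all of $\bar y$ are chosen so that $\pi$ complies with them, then $\pi_\alpha=\pi$ for every $\alpha\in U$. So a bundle with domain in $U$ and constant value $c(\pi)$ is feasible at every prefix of $\pi$, and is not in $N$.
\end{proof}

\subsection*{The first negation}

Fix a goal automaton, Borel goals, and an input $\ell$. A \emph{thread over} a history $h$ is a sequence of $|h|+1$ states, starting in $I$, that is attached to $h$. A \emph{refutation} is a prefix-closed set $R$ of threads with the following properties.
\begin{itemize}
\item Every $q\in I$ is a thread of $R$ over $\epsilon$.
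\item If $\rho\in R$ is over $h$ and ends in $q$, and $\tau\in\delta(q,\ell(h))$, then for some $d$ the thread $\rho\,\tau(d)$ over $hd$ is in $R$.
\item If all finite prefixes of an infinite thread $\rho$ over a trace $\pi$ are in $R$, then $\Inf(\rho)\notin\Acc_{c(\pi)}$.
\end{itemize}

\begin{lemma}\label{lem:refute}
Every rejected input has a refutation.
\end{lemma}
\begin{proof}
In the usual acceptance game, one player picks an initial state and then transitions, and the other answers each transition with a letter. The first player loses if it has no move. A winning strategy for the first player is an accepting run. The winning condition is Borel, so by determinacy the second player has a winning strategy. Build $R$ by induction on length, keeping for each thread one partial play that follows this strategy and produces the thread. Extend that play by every available transition and its answer, and keep one such extension for each thread obtained. Every infinite thread then comes from a play won by the second player.
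\end{proof}

The next proof is the breakpoint construction of \citet{MH84}, applied to each state separately.

\begin{lemma}\label{lem:first}
Every very weak goal automaton has a monotone goal automaton that, for all Borel goals, accepts its complement.
\end{lemma}
\begin{proof}
The new states are the pairs $(S,P)$ with $P\subseteq S\subseteq Q$, and $(I,I)$ is initial. On label $a$, the transition from $(S,P)$ to $(S_d,P_d)_{d\in D}$ is allowed if:
\begin{itemize}
\item[(i)] for all $q\in S$ and $\tau\in\delta(q,a)$ there is $d$ such that $\tau(d)\in S_d$ and, if $\tau(d)=q\in P$, also $q\in P_d$;
\item[(ii)] $S_d\setminus P\subseteq P_d$ for all $d$.
\end{itemize}
The condition for verdict $c$ is that every $q$ with $\{q\}\in\Acc_c$ is outside $P$ infinitely often. It is monotone.

Suppose that both automata have accepting runs. Applying (i) to the transitions of the original run gives a trace $\pi$ along which that run stays in $S$. The run is eventually constant on $\pi$, at some $q$ with $\{q\}\in\Acc_{c(\pi)}$. At some later time $q\notin P$. Then $q$ enters $P$ by (ii), and stays there by the choice of letters in (i). This contradicts acceptance.

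Suppose now that the input is rejected, and take a refutation $R$. Let $S(h)$ be the set of last states of its threads over $h$. Define $P(h)$ by induction on $h$, as follows. Let $b_q(h)$ be one more than the length of the longest proper prefix $h'$ of $h$ with $q\notin P(h')$, or $0$ if there is none. Put $q$ in $P(h)$ iff some thread of $R$ over $h$ is at $q$ at all times from $b_q(h)$ to $|h|$.

Condition (i) follows by extending a thread that witnesses $q\in P(h)$, or $q\in S(h)$ if $q\notin P(h)$. Condition (ii) holds because $q\notin P(h)$ implies $b_q(hd)=|hd|$. If $q$ is eventually always in $P$ along $\pi$, then $b_q$ is eventually constant. K\"onig's Lemma then gives an infinite thread of $R$ over $\pi$ that ends in $q^\omega$, so $\{q\}\notin\Acc_{c(\pi)}$. Hence the run is accepting.
\end{proof}

\subsection*{The second negation}

A refutation may have unboundedly many threads over one history, and an automaton can keep only boundedly many. It has to select them without knowing the verdict of the branch. We show that one selection rule works for all verdicts at once.

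\begin{lemma}\label{lem:second}
Every monotone goal automaton has a goal automaton that, for all Borel goals, accepts its complement.
\end{lemma}
\begin{proof}
We use records whose events are the states in $Q$. For each $q\in I$ fix an initial record $L_q$ that begins with $q$. Each thread then has a sequence of hits and a final record $L$, whose first entry $L[1]$ is the last state of the thread.

A \emph{diagram} assigns a set $S(h)$ of records to each history $h$, and a relation $G(hd)\subseteq S(h)\times S(hd)$ to each $hd$, so that:
\begin{itemize}
\item $S(\epsilon)=\{L_q:q\in I\}$;
\item for all $L\in S(h)$ and $\tau\in\delta(L[1],\ell(h))$ there are $d$ and $(L,L')\in G(hd)$ with $L'[1]=\tau(d)$.
\end{itemize}
The diagram is \emph{rejecting} if every infinite path $L_0L_1\cdots$ from $S(\epsilon)$ through the relations along a trace $\pi$ has $\Inf(L_0[1]L_1[1]\cdots)\notin\Acc_{c(\pi)}$. A rejecting diagram rules out an accepting run, since we can follow the run's transitions through the diagram.

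For each $c$, the condition on all paths is an $\omega$-regular property of the sequence of relations, so it has a DPW $M_c$. A goal automaton can guess a diagram, run all the $M_c$ along each branch, and require that $M_c$ accepts when the verdict is $c$. It remains to turn a refutation $R$ into a rejecting diagram.

\emph{Selecting threads.} For a thread $\rho$, let $w_i(\rho)$ be the infinite bit string whose $t$-th bit is $1$ iff $\rho$ has a $t$-th step and its hit is at least $i$. The \emph{key} of $\rho$ is
\[
(w_{|Q|}(\rho),\dots,w_2(\rho),w_1(\rho)).
\]
Order bit strings lexicographically, and order keys lexicographically by their components. Let $S(h)$ be the set of final records of threads of $R$ over $h$. For $L\in S(h)$, let $\rho(h,L)$ be one such thread with final record $L$ and largest key. Put $(L,L')$ in $G(hd)$ if $\rho(h,L)$ has a one-step extension in $R$ over $hd$ with final record $L'$. This is a diagram.

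\emph{The diagram is rejecting.} Take a path $L_0L_1\cdots$ along $\pi$, and let $\rho_t$ be the thread selected for $L_t$ at time $t$. The thread $\rho_{t+1}$ need not extend $\rho_t$. However, its key is at least that of the extension of $\rho_t$ by $L_{t+1}[1]$, so the keys never decrease.

Let $i$ be the largest index for which $w_i(\rho_t)$ is not eventually constant in $t$. There is one, because $w_1(\rho_t)=1^t0^\omega$. Choose $t_0$ from which on the components with index above $i$ are constant. Then:
\begin{enumerate}
\item For $t\geq t_0$, the thread $\rho_t$ has no hit above $i$ after time $t_0$. Indeed, its components with index above $i$ are those of $\rho_{t_0}$.
\item The path has no hit above $i$ after time $t_0$. Such a hit would strictly increase the part of the key with index above $i$.
\item The strings $w_i(\rho_t)$, $t\geq t_0$, are non-decreasing, so they converge bitwise to their supremum $w$. The string $w$ has infinitely many $1$s. Indeed, if $w=u0^\omega$, then every $w_i(\rho_t)\leq w$ that begins with $u$ equals $w$, and the sequence would be eventually constant.
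\end{enumerate}
By K\"onig's Lemma there is an infinite thread $\rho$ over $\pi$ each of whose prefixes is a prefix of infinitely many $\rho_t$. By 1 and 3, its hits after time $t_0$ are at most $i$, and infinitely many of them equal $i$. By (R1) and (R2), $\Inf(\rho)$ is the set of the first $i$ entries of its record at time $t_0$.

Choose $t\geq t_0$ such that $\rho_t$ agrees with $\rho$ up to time $t_0$. By 1 and (R1), the first $i$ entries of $L_t$ form the set $\Inf(\rho)$. By 2 and (R1), the path visits only these states after time $t$. Therefore
\[
\Inf(L_0[1]L_1[1]\cdots)\subseteq\Inf(\rho).
\]
The right-hand side is not in $\Acc_{c(\pi)}$, because $R$ is a refutation. By monotonicity, neither is the left-hand side.
\end{proof}

\subsection*{The template}

In all three constructions the number of states is independent of $D$. A player has at most $|D|^{|D|}$ choices, so for a fixed formula all transitions can be enumerated and checked in time $2^{O(|D|^2)}$. Lemmas~\ref{lem:inner}, \ref{lem:first} and~\ref{lem:second} thus give:

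\begin{corollary}\label{cor:aut}
Every fixed $\Sigma_4$ formula is defined by a goal automaton with a constant number of states, computable in time $2^{O(|D|^2)}$.
\end{corollary}

\begin{theorem}[Four Blocks]\label{thm:four}
For every solution concept with at most four blocks, and any atoms for its players, one can compute a template whose auxiliary properties are LTL formulas. For a $\Sigma_4$ concept $\exists\bar x\,\Psi$, every controller strategy realizing the template yields strategies $\bar x$ satisfying $\Psi$.
\end{theorem}
\begin{proof}
Consider first a $\Sigma_4$ concept $\exists\bar x\,\Psi$, and let $\A$ define $\Psi$. In phase $t$ the controller moves first, and uses new atoms to announce a state $q_t$, a label $a_t$, and a tuple $\tau_t\in Q^D$. The adversary owns $\Var$ and answers with a letter $d_t$. For $c\in C$, let $\theta_c$ be an LTL formula saying that
\[
q_0\in I,\qquad \tau_t\in\delta(q_t,a_t)\text{ and }q_{t+1}=\tau_t(d_t)\text{ for all }t,\qquad \Inf(q_0q_1\cdots)\in\Acc_c.
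\]
The template is
\[
\bigwedge_{c\in C}\Big(\big(\bigwedge_{j\in c}g_j\wedge\bigwedge_{j\notin c}\neg g_j\big)\limp\theta_c\Big).
\]
A controller strategy realizing it amounts to a labeling of $D^*$ together with an accepting run of $\A$ on it. The labeling is the required value of $\bar x$.

For a $\Pi_4$ concept, take the template of its negation, negate it, and exchange the controller and the adversary. This is correct by determinacy.
\end{proof}

\section{Solving Concepts with More Blocks}

We now fix a concept with $k\geq5$ blocks. The input consists of the players' atoms and the goals. Suppose first that the goals are DPWs. Let $N$ be the product of their sizes, and let $p\geq2$ bound their total number of colors. By negating the concept if needed, we may assume that its last four blocks form a $\Sigma_4$ formula $\Psi$.

The idea is to move the states of the DPWs into the input tree, where complementation does not affect them. Run the DPWs in parallel, together with a record whose events are the pairs (goal, color). At a step with hit $i$, output the number $i\cdot2^m+c$. Here $c\in\{0,\dots,2^m-1\}$ encodes the verdict that would result if exactly the first $i$ entries occurred infinitely often. By (R2), the limit superior of the outputs along $\pi$ determines $c(\pi)$. We obtain a labeling $e$ of $D^*$ by numbers up to $O(p)$, generated by a machine with at most $N(p+1)!$ states.

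\begin{tabbing}
===\===\=\+\kill
\textbf{Alg 1. Solving a concept with $k\geq5$ blocks}\\
1:\>Build the goal automaton $\A$ for $\Psi$ (Corollary~\ref{cor:aut}).\\
2:\>Turn $\A$ into a parity tree automaton that also reads $e$ (Lemma~\ref{lem:mixed}).\\
3:\>Remove the other $k-4$ blocks by complementing and projecting.\\
4:\>Decide whether the resulting automaton accepts $e$.
\end{tabbing}

In Step 2, acceptance on a branch depends only on the states of $\A$ seen infinitely often and on the limit superior of $e$. Running the DPW of Lemma~\ref{lem:mixed} along each branch gives a nondeterministic parity tree automaton with $p^{O(1)}$ states and $O(p)$ colors.

Up to an outer negation, the concept is obtained from $\Psi$ by applying $\exists\bar x\,\neg$ exactly $k-4$ times. So Step 3 takes $k-4$ complementations, with $e$ kept as an input throughout. The result has at most $2^E$ states and $E$ colors, where $E=\exp_{k-5}(p^{O(1)})$.

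Step 4 is a parity game of size $N(p+1)!\cdot2^{O(E|D|)}$ with $E$ colors. Altogether the running time is
\begin{equation}\label{eq:time}
\big(N\cdot2^{|D|^2}\big)^{\exp_{k-5}(p^{O(1)})}.
\end{equation}
For DPW goals, $|D|$, $p$ and $\log N$ are polynomial in the input. For LTL goals they are singly exponential. Concepts with fewer than five blocks can be padded. We have proved:

\begin{theorem}[Upper Bounds]\label{thm:upper}
Fix a solution concept with at most $k$ blocks, where $k\geq5$.
\begin{enumerate}
\item Deciding it for DPW goals is in $(k-4)$-\EXP.
\item Deciding it for LTL goals is in $(k-3)$-\EXP. In particular, every concept with at most five blocks is in $2$\EXP.
\end{enumerate}
\end{theorem}

\begin{corollary}
For every fixed number of agents, cooperative and non-cooperative rational synthesis under LTL assumptions, with LTL goals, are $2$\EXP-complete.
\end{corollary}

For hardness, let all assumptions and all goals other than $\gamma_0$ be $\mathsf{true}$, and let $\gamma_0$ mention only the atoms of agent $0$ and of the environment. Both problems are then LTL synthesis.

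\section{Lower Bounds}

In this section we show that, after the first four blocks, each block costs an exponential. We first encode a hard problem by a fixed sentence about trees, and then translate that sentence into a concept.

\subsection*{A hard problem on grids}

Fix $\nu\geq1$. The following problem is $\nu$-\EXP-hard \citep{LM14}; the case $\nu=1$ is due to \citet{Kup95}. The input is a finite Kripke structure $K$ and a formula
\[
\mathsf Q_1P_1\cdots\mathsf Q_\nu P_\nu\ \psi,
\]
where $\psi$ is in CTL, the $P_j$ are disjoint sets of atoms, and the quantifiers alternate. The quantifiers range over labelings of the tree unwinding of $K$, and the question is whether the formula holds at the root. Since the class is closed under complement, we may assume $\mathsf Q_\nu=\exists$.

We use a standard local form of $\psi$. In polynomial time one can compute a set $P\supseteq\bigcup_jP_j$ of atoms, an atom $f\in P$, a CNF about the root, and for each edge of $K$ a CNF about its two ends, with the following property. A labeling by $\bigcup_jP_j$ satisfies $\psi$ iff it extends to a \emph{good} labeling by $P$, that is, one in which the root and all edges of the unwinding satisfy their CNFs and $f$ holds infinitely often on every branch.

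To obtain this form, take the linear-size alternating B\"uchi automaton for $\psi$ \citep{KVW00}. The new atoms record which states are at a node, which states each of them sends to each child, and which states still owe a visit to an accepting state \citep{MH84}. The atom $f$ says that none owes a visit. Further atoms put the constraints in CNF. We may assume that each CNF has at least one clause.

Let $p$ be the larger of $2|P|+1$ and the number of states of $K$. The \emph{grid} is a tree of \emph{rows}, each with $p$ \emph{cells}, one per column. Column $1$ is spare, and each $a\in P$ has two columns of its own, $a^0$ and $a^1$. Every node $x$ of the unwinding is replaced by a chain of rows, one for each clause of the CNF of its incoming edge (of the root CNF, if $x$ is the root). The children of the last row of $x$ are the first rows of the children of $x$.

Let $x$ have depth $e$ modulo $2$. In the rows of $x$, column $a^e$ represents $a$ at $x$, and column $a^{1-e}$ represents $a$ at the parent of $x$. We mark cells as follows.
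\begin{itemize}
\item $\nm{Pos}$ and $\nm{Neg}$ mark the positive and negative literals of the row's clause.
\item $\nm{Fair}$ marks column $f^e$.
\item $\nm{In}_j$ marks, in the first row of $x$, the columns $a^e$ with $a\in P_j$.
\item $\nm{Kept}$ marks all cells except those in column $1$, those in the top row of the grid, and those in the columns $a^e$ ($a\in P$) of the first row of $x$.
\end{itemize}
A set $Y$ of cells has an \emph{error} at a kept cell if it contains exactly one of this cell and the cell in the same column of the parent row. A set without errors encodes a labeling by $P$, and every labeling is encoded by such a set. The labeling is good iff every row has a true literal and every branch of the grid has infinitely many rows whose $\nm{Fair}$ cell is in $Y$.

The difficulty is to exclude errors. Our sentence is fixed while $p$ grows, so it cannot say directly that two cells are in the same column.

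\subsection*{Checking columns with a parity condition}

We arrange infinitely many copies of the grid in a tree $T\subseteq B^+$, where $B=\{\mathsf{next},\mathsf{child},0,1\}$. The nodes of $T$ are the cells. A row consists of the words $h\,\mathsf{next}^{\,i-1}$ for $1\leq i\leq p$, and $h$ is its \emph{head}. The word $0$ is the head of the top row of a first copy. If $u$ is the cell in column $i$ of a row, then:
\begin{itemize}
\item $u\,\mathsf{child}$ is the head of the $i$-th child of that row, if there is one;
\item $u0$ and $u1$ are the heads of the top rows of two new copies.
\end{itemize}
These are the \emph{steps} from one row to another. The last two are the \emph{$0$-test} and the \emph{$1$-test in column $i$}. They have colors $2i-1$ and $2i$, respectively, and all other letters have color $0$. Let $W$ be the set of infinite branches of $T$ on which the largest color seen infinitely often is even.

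Besides the marks above we use $\nm{Head}$, $\nm{Last}$ (column $p$), $\nm{Test}$ (words ending in $0$ or $1$), and $\nm{One}$ (words ending in $1$). A deterministic finite automaton of polynomial size recognizes $T$ and computes the marks and colors. It stores the current edge of $K$, clause, depth parity, column, and color.

A \emph{tree formula} has variables for nodes, infinite branches, and sets of nodes. Nodes and branches are called \emph{points}. The atomic formulas are $u\in X$, the marks of a node $u$, $W(z)$ for a branch $z$, and $u\preceq\xi$, which says that the node $u$ is a prefix of the point $\xi$. We write $u\sim v$ if $u$ and $v$ are in the same row. This is $\Pi_1$: the nodes are comparable, and no head $w$ has $u\prec w\preceq v$ or $v\prec w\preceq u$. Being an immediate successor in $T$ is also $\Pi_1$.

Fix a set $Y$ of cells. A \emph{selector} $X$ contains exactly one cell of each row $r$, and we write $X(r)$ for its column. A step from $r$ is \emph{low} if it is a $\mathsf{child}$ step or a test in a column smaller than $X(r)$. It is \emph{level} if it is a test in column $X(r)$. A row is a \emph{mismatch} if its selected cell is kept, and $Y$ contains exactly one of this cell and the selected cell of the parent row.

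\begin{definition}
$\nm{Check}(Y)$ holds if, for every selector $X$ and every row $r$, at least one of the following is true.
\begin{itemize}
\item[(a)] Some row $s$ is reachable from $r$ by low and level steps, and no mismatch is reachable from $s$ by one or more low steps.
\item[(b)] Some branch $z\notin W$ passes through the head of $r$, takes only low and level steps from there on, and takes infinitely many level $1$-tests.
\end{itemize}
\end{definition}

Intuitively, the selector tries to exhibit errors. It can fake one by changing its column, and (b) exposes a selector that keeps doing so.

\begin{lemma}\label{lem:check}
If $Y$ has no errors in any copy, then $\nm{Check}(Y)$ holds. If $\nm{Check}(Y)$ holds, then there is a copy in which $Y$ has no errors.
\end{lemma}
\begin{proof}
Suppose that $Y$ has no errors, and that (a) fails for $X$ and $r$. Let $s$ be reachable from $r$ by low and level steps. A non-empty path of low steps leads from $s$ to a mismatch. As $Y$ has no errors, $X$ selects different columns in the last two rows of this path. Stopping at the first change of column, we get:
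\begin{quote}
$(*)$ From $s$, low steps of color at most $2X(s)-2$ lead to a row $s'$ with $X(s')\neq X(s)$.
\end{quote}
We build a branch from $r$ in stages. A stage begins in a row with some selected column $i$. Take the level $0$-test, which has color $2i-1$. If the row reached also selects $i$, apply $(*)$. We are now in a row that selects some $i'\neq i$. If $i'>i$, repeat this with $i'$ in place of $i$. If $i'<i$, take the level $1$-test, which has color $2i'\leq2i-2$, and end the stage.

Every stage ends, since $i\leq p$. The largest color in a stage is $2i-1$ for the last value of $i$, and so is odd. Hence the branch is not in $W$, and it satisfies (b).

Now suppose that $\nm{Check}(Y)$ holds. Let $X_i$ select column $i$ in every row. For $X_i$, alternative (b) is impossible, because the largest color seen infinitely often on such a branch would be $2i$. So (a) holds for $X_i$ and every row. The mismatches of $X_i$ are exactly the rows with an error in column $i$.

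Let $r_{p+1}$ be the first row of $T$. For $i=p,\dots,2$, let $r_i$ be the row $s$ given by (a) for $X_i$ and $r_{i+1}$. Consider a copy entered from $r_2$ by a test in column $1$. For each $i\geq2$, every row of this copy is reached from $r_i$ by a non-empty sequence of $\mathsf{child}$ steps and tests in columns smaller than $i$. These steps are low for $X_i$, so the copy has no error in column $i$. Column $1$ has no kept cells.
\end{proof}

\begin{lemma}\label{lem:formula}
$\nm{Check}(Y)$ is expressed by a fixed $\Pi_4$ tree formula. Its last block has only node variables, and no atomic formula $u\preceq v$ has both variables in that block.
\end{lemma}
\begin{proof}
We use sets $\nm{Lo}$, $\nm{Le}$ and $\nm{Mis}$ for the heads entered by low steps, the heads entered by level steps, and the heads of mismatches. Let $\nm{Def}$ say the following.
\begin{itemize}
\item If $\nm{Head}(u)$, $\nm{Last}(v)$ and $u\sim v$, then some $w\in X$ has $u\preceq w\preceq v$.
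\item If $u,v\in X$ and $u\sim v$, then $u=v$.
\item If $u,u'\in X$, $u\sim v$, the head $w$ is an immediate successor of $v$, and $w\sim u'$, then
\begin{align*}
w\in\nm{Lo}&\iff\neg\nm{Test}(w)\vee v\prec u,\\
w\in\nm{Le}&\iff\nm{Test}(w)\wedge v=u,\\
w\in\nm{Mis}&\iff\nm{Kept}(u')\wedge\neg(u\in Y\leftrightarrow u'\in Y).
\end{align*}
\end{itemize}
The premises are $\Pi_1$ and the conclusions are $\Sigma_1$, so $\nm{Def}$ is $\Pi_2$. With $r,s,w,w'$ ranging over heads, put
\begin{align*}
\nm{Path}(r,\xi)&\doteq r\preceq\xi\wedge\forall w\,(r\prec w\preceq\xi\limp w\in\nm{Lo}\cup\nm{Le}),\\
\varphi_a&\doteq\exists s\,\big(\nm{Path}(r,s)\wedge\forall w\,((s\prec w\wedge w\in\nm{Mis})\limp\exists w'\,(s\prec w'\preceq w\wedge w'\notin\nm{Lo}))\big),\\
\varphi_b&\doteq\exists z\,\big(\nm{Path}(r,z)\wedge\neg W(z)\wedge{}\\
&\hspace{4em}\forall w\,(w\preceq z\limp\exists w'\,(w\prec w'\preceq z\wedge w'\in\nm{Le}\wedge\nm{One}(w')))\big).
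\end{align*}
Then $\nm{Check}(Y)$ is $\forall X,\nm{Lo},\nm{Le},\nm{Mis},r\ (\nm{Def}\limp(\varphi_a\vee\varphi_b))$. This is $\Pi_4$, and its last block consists of the two variables named $w'$.
\end{proof}

Let $\nm{Local}$ say three things. First, $Y$ and $Y_j$ agree on the cells marked $\nm{In}_j$, for $j=1,\dots,\nu$. Second, every row has a $\nm{Pos}$ cell in $Y$ or a $\nm{Neg}$ cell outside $Y$. Third, every branch has infinitely many nodes $v$ such that $\nm{Test}(v)$ holds or $v\sim w$ for some $\nm{Fair}$ cell $w\in Y$. This is a $\Pi_3$ formula. So the sentence
\[
\Theta_\nu\doteq\mathsf Q_1Y_1\cdots\mathsf Q_\nu Y_\nu\ \exists Y\ (\nm{Local}\wedge\nm{Check}(Y))
\]
has $\nu+4$ blocks, and its last block is as in Lemma~\ref{lem:formula}. It depends only on $\nu$.

\begin{lemma}\label{lem:theta}
$\Theta_\nu$ holds in $T$ iff $\mathsf Q_1P_1\cdots\mathsf Q_\nu P_\nu\,\psi$ holds in the unwinding of $K$.
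\end{lemma}
\begin{proof}
View each quantifier prefix as a finite game between a verifier and a falsifier. Through the cells marked $\nm{In}_j$, a set $Y_j$ gives a labeling by $P_j$ in every copy, and these labelings can be chosen independently.

If the verifier wins on the unwinding, it plays its winning strategy in every copy. It then chooses a set $Y$ without errors that encodes a good extension in every copy. This satisfies $\nm{Local}$, and it satisfies $\nm{Check}$ by Lemma~\ref{lem:check}.

If the falsifier wins on the unwinding, it likewise plays its strategy in every copy, so that $\psi$ fails in all of them. Suppose that some $Y$ satisfied $\nm{Local}$ and $\nm{Check}$. By Lemma~\ref{lem:check} it would have no errors in some copy. There it would encode a good extension, which is impossible.
\end{proof}

\subsection*{From trees to strategies}

We now use the agent--environment setting. The environment plays a symbol from $B\cup\{\#\}$, coded by three atoms, and the agent replies with one bit. Unused codes count as none of these symbols. For a finite or infinite word $v=b_1b_2\cdots$ over $B$, write $\code v=(b_1,0)(b_2,0)\cdots$. The goals are the following sets of traces:
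\begin{itemize}
\item $\nm{stop}$: those with a prefix $\code v(b,1)$, where $v\in B^*$ and $b\in B$;
\item $\nm{mem}$: those with a prefix $\code v(\#,1)$, where $v\in B^*$;
\item $\nm{at}_S$, where $S$ is $T$ or a mark: those with a prefix $\code v(\#,0)$ or $\code v(\#,1)$, where $v\in S$;
\item $\nm{branch}$ and $\nm{win}$: the traces $\code z$ with $z$ a branch of $T$, respectively with $z\in W$.
\end{itemize}
Each has a DPW of polynomial size, and all but $\nm{win}$ need only two colors.

\begin{lemma}\label{lem:translate}
There is a concept $\Phi_\nu$ with $\nu+4$ blocks, depending only on $\nu$, that holds for these goals iff $\Theta_\nu$ holds in $T$.
\end{lemma}
\begin{proof}
We translate the prenex form of $\Theta_\nu$, restricting each quantifier by a guard.

\emph{Sets.} An agent strategy $x$ is \emph{quiet} if $\forall y\,\neg\nm{stop}(y,x)$. It then represents the set of $v\in T$ such that $x$ replies $1$ to $\#$ after $\code v$. Every set of nodes is represented. Set variables become variables for quiet strategies. Let $x_0$ be the one replacing $Y_1$, which is quantified first.

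\emph{Points.} An environment strategy represents a node $u$ if, as long as the agent replies $0$, it spells $u\#$. It represents a branch $z$ if it spells $z$ in the same way. The guards for these properties are $\nm{at}_T(y,x_0)$ and $\nm{branch}(y,x_0)$. We use the same name for a point and for a strategy representing it. The formulas $u\in X$, $S(u)$ and $W(z)$ become $\nm{mem}(u,X)$, $\nm{at}_S(u,x_0)$ and $\nm{win}(z,x_0)$.

\emph{The prefix order.} For any agent strategy $x$, the formula $\nm{stop}(\xi,x)$ holds iff $\xi$ has a prefix $vb$ such that $x$ replies $1$ to $b$ after $\code v$. Every set of nodes arises as the set of such $vb$ for some $x$. Hence, for a node $u$, we have $u\preceq\xi$ iff
\[
u\sqsubseteq\xi\ \doteq\ \forall x\,(\nm{stop}(u,x)\limp\nm{stop}(\xi,x)).
\]
Using this formula directly could add a block. Instead, with each point variable $\xi$ outside the last block we quantify, in the same block, an agent strategy $x^-_\xi$. If the variable is a node variable $u$, we also quantify $x^+_u$. With $w$ ranging over nodes, their guards are
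\begin{align*}
&\neg\nm{stop}(\xi,x^-_\xi)\wedge\forall w\,(\neg\nm{stop}(w,x^-_\xi)\limp w\sqsubseteq\xi),\\
&\nm{stop}(u,x^+_u)\wedge\forall w\,(\nm{stop}(w,x^+_u)\limp u\sqsubseteq w).
\end{align*}
The first says that the nodes not stopped by $x^-_\xi$ are exactly the prefixes of $\xi$. The second says that the points stopped by $x^+_u$ are exactly the extensions of $u$. Both guards can be met. If $u$ is outside the last block, we replace $u\preceq\xi$ by $\nm{stop}(\xi,x^+_u)$. Otherwise $\xi$ is outside the last block, by Lemma~\ref{lem:formula}, and we use $\neg\nm{stop}(u,x^-_\xi)$.

\emph{Counting blocks.} The guards of the last block are quantifier-free, and all other guards are $\Pi_1$. A guard is a conjunct in an existential block and a premise in a universal block. In both cases its quantifiers join the next block.
\end{proof}

\begin{theorem}[Lower Bounds]\label{thm:lower}
For every $k\geq5$ there is a fixed agent--environment concept with $k$ blocks such that:
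\begin{enumerate}
\item deciding it for DPW goals is $(k-4)$-\EXP-complete, already over four atoms;
\item deciding it for LTL goals is $(k-4)$-\EXP-hard.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\Phi_{k-4}$. Part 1 follows from Lemmas~\ref{lem:theta} and~\ref{lem:translate} and Theorem~\ref{thm:upper}.

For part 2, let the environment announce with each symbol the state reached by the finite automaton for $T$, using one atom per state. This replaces $T$ by an isomorphic tree over a larger alphabet. Membership in the new tree is a condition on the first letter and on pairs of adjacent letters, and marks and colors can be read from single letters. So all goals have LTL formulas of polynomial size. Neither $\Phi_{k-4}$ nor the proof of Lemma~\ref{lem:translate} depends on the alphabet.
\end{proof}

\begin{theorem}[Five Blocks]\label{thm:five}
There is an agent--environment concept with five blocks, over four atoms, that has no template. This remains true if the template need only be correct for $\omega$-regular goals.
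\end{theorem}
\begin{proof}
Suppose that $\Phi_1$ had a template, and substitute the goals constructed above. The result is a fixed Boolean combination of a fixed number of DPWs of polynomial size. All of them except the one for $\nm{win}$ have boundedly many colors. Take their product and apply Lemma~\ref{lem:mixed}, with $Q$ the set of tuples of these bounded colors. This gives a single DPW of polynomial size, whose realizability is a parity game of polynomial size. Solving the game in quasi-polynomial time would decide an \EXP-hard problem. This contradicts the time hierarchy theorem.
\end{proof}

\section{Goals on finite traces}

The lower bound needs a goal with many colors, and goals on finite traces do not provide one. As in \citet{ADR20}, say that an infinite trace satisfies an LTLf formula if some finite prefix does. The formula has a deterministic finite automaton of doubly exponential size \citep{DV13}, and hence a DPW of that size with two colors. The exponent in~\eqref{eq:time} is then a constant. Together with Theorem~\ref{thm:lower} this gives:

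\begin{corollary}
Every fixed solution concept is in $2$\EXP{} for LTLf goals. For every $j$, some fixed concept is nevertheless $j$-\EXP-hard for LTL goals.
\end{corollary}

The first statement is essentially the known fact that a fixed Strategy Logic sentence can be checked in time polynomial in the game \citep{MMPV14}. The new part is the gap. LTL and LTLf have the same worst-case complexity for synthesis under assumptions \citep{ADMR18}, but for other fixed problems they are arbitrarily many exponentials apart.

\section{Conclusion and Outlook}

The reduction of synthesis under assumptions to an implication is one case of a general fact. Under full observability, every solution concept with four quantifier blocks has a template, and this fails at five.

Earlier general results control the cost of Strategy Logic in other ways. The one-goal fragment is 2\EXP-complete but does not allow Boolean combinations of goals over different profiles \citep{MMPV14}. \citet{GBM17} obtain 2\EXP{} for a larger fragment under a different semantics, which limits how strategies may depend on each other. Under the standard semantics, Boolean combinations of goals are non-elementary when the sentence is part of the input \citep{BGM15}. Our results keep the standard semantics and arbitrary Boolean combinations, and fix the sentence. They do not subsume the 2\EXP{} results for particular multi-agent assumptions \citep{ADPR25,ADMR26}, since those do not fix a single sentence.

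Tree automata that read a Borel labeling of the branches have been studied by \citet{BCMP26}, who obtain closure under complement conditionally. Goal automata are a form of that model, and we claim no novelty for it. We needed only the two cases of complementation proved above. The lexicographic choice of threads in Lemma~\ref{lem:second} adapts an idea from B\"uchi determinization \citep{MS95,FKVW13}.

Several questions remain open. For LTL goals and $k\geq6$ blocks, our upper and lower bounds differ by one exponential. Our templates are very large as a function of the concept, and it would be useful to find small ones for the concepts in Example~\ref{ex}. Finally, we have not determined the complexity of rational synthesis under assumptions when the number of agents is part of the input.

\end{document}
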